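# Repriorisation accelerates sampling even when the weight posterior is not simple

Claude

*Autonomous unpublished manuscript*

## Abstract

Repriorisation (Hron et al., 2022) whitens the readout of a Bayesian neural network (BNN) given its hidden weights. Its theory covers networks far wider than the dataset, where the transformed posterior is nearly Gaussian. We prove that the acceleration does not need this regime. Take a deep network of width $m$ with smooth activations, any $n$ bounded inputs, and labels drawn from the model with noise variance $\sigma^2$. Up to logarithmic factors, one repriorised Metropolis-adjusted Langevin step is then worth $\min(\sqrt m,\,n/\sigma^2)$ standard steps, or one independent sample if that is less, for every bounded observable. The factor $\sqrt m$ improves to nearly $m$ when the kernel spectrum decays quickly. The dataset may exceed the number of parameters by any polynomial factor, and we assume nothing about the shape of the posterior. The gain arises because the readout absorbs the stiffest directions of *all* layers. The curvature bound behind it is optimal in the worst case, up to logarithms.

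## 1 Introduction

Hron et al. (2022) showed that a data-dependent change of readout coordinates, *repriorisation*, turns the weight posterior of a BNN into a standard Gaussian as the width grows with the dataset fixed. This explains why it speeds up Markov chain Monte Carlo (MCMC) in very wide networks. In that limit, however, the hidden layers learn nothing, and one could use the neural network Gaussian process (NNGP) instead.

The case of practical interest has many more observations than units per layer. Hron et al. measured a tenfold gain in effective sample size (ESS) even with forty times more observations than units, and left it unexplained. Closeness to a Gaussian cannot be the general explanation. With enough data, hidden units specialise, and the posterior can be hard to explore (Barbier et al., 2025).

We prove the speed-up directly, without determining how fast either sampler mixes. Write $\mathrm{Err}(g,T)$ for the mean squared error of the average of an observable $g$ over $T$ steps of a stationary chain. Our main result (Theorem 3.3) states that, for all bounded $g$ simultaneously,

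$$
\mathrm{Err}_{\rm repriorised}(g,T)\;\lesssim\;\mathrm{Err}_{\rm standard}(g,NT)+\frac{\mathrm{Var}(g)}{T}+\text{negligible},
\qquad
N\ \ge\ \frac{\min(\sqrt m,\ n/\sigma^2)}{\mathrm{polylog}(mn)} .
$$

The term $\mathrm{Var}(g)/T$ is the error of independent sampling. The standard sampler may use any step size with a non-negligible acceptance rate. It may also give the readout its own step size, or redraw it exactly at every iteration.

| | Regime | Labels | Conclusion |
|---|---|---|---|
| Hron et al. (2022) | $m\to\infty$, $n$ fixed | any | posterior tends to a Gaussian |
| Pezzetti et al. (2025) | $m\to\infty$, $n$ fixed | any | acceptance rate tends to one |
| Tiwary et al. (2026) | $m\gg n^2$ (shallow), $m\gg n^3$ (deep) | any (classification) | log-Sobolev inequalities (local if deep) |
| This paper | $m\ge\mathrm{polylog}(n)$ | drawn from the model | ESS gain polynomial in $m$ |

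*Table 1.* **The benefit of width persists when data far outnumber units.** The earlier results show that the posterior is simple. Ours compares two samplers on a posterior that need not be.

The proof has two parts. Section 2 shows that repriorisation divides the curvature seen by the *hidden* weights by roughly $\sqrt m$ or more. Section 3 converts this into an ESS comparison. The conversion uses only posterior moments of the gradient and Hessian, and needs neither convexity nor a global smoothness bound.

### 1.1 Assumptions and notation

**Network.** Split the parameters as $\theta=(w,v)$, with $w$ the hidden weights and $v$ the readout. On inputs $x_1,\dots,x_n$ the outputs are $f_\theta(x_a)=\langle v,\Psi_a(w)\rangle$, and $\Psi$ is the matrix with rows $\Psi_a$.

Fix a constant $L\ge2$. We take $\Psi_a=(z/\sqrt m,\ \sigma_b)$ with $0\le\sigma_b\le L$, where $z$ is the last of at most $L$ vectors. Each vector has dimension between $m$ and $Lm$, and is computed from the input or from earlier vectors $z',z''$ by one of

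$$
\text{(O1) } z=W\tilde x,\qquad
\text{(O2) } z=\frac{Wz'}{\sqrt m},\qquad
\text{(O3) } z=\alpha'z'+\alpha''z'',\qquad
\text{(O4) } z=\psi(z').
$$

Here $W$ is one of the weight matrices making up $w$, and may be reused. The vector $\tilde x$ is a fixed function of the input with $\|\tilde x\|\le L$, such as the scaled input, an image patch, or a constant (giving a bias). The coefficients satisfy $|\alpha'|,|\alpha''|\le L$. The activation acts coordinatewise, with $|\psi(0)|\le L$ and $\sup|\psi^{(k)}|\le(Lk)^{Lk}$ for all $k\ge1$.

This covers fully-connected, residual, and pooled convolutional networks of fixed depth and image size, in the neural tangent kernel (NTK) parametrisation (Jacot et al., 2018). The activation may be GELU, tanh, softplus or SiLU, but not ReLU.

**Data.** The inputs are otherwise arbitrary. The model is *well specified*: $y=\Psi(w^*)v^*+\sigma\varepsilon$, where $(w^*,v^*)$ is drawn from the prior $\mathcal N(0,I)$, $\varepsilon\sim\mathcal N(0,I_n)$ is independent, and $\sigma>0$. We write $s:=n/\sigma^2$.

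**Posterior.** All derivatives are with respect to $w$. Define

$$
\hat K=\Psi\Psi^\top,\qquad \hat K_\sigma=\sigma^2I+\hat K,\qquad \hat\Theta=\sum_i\partial_i\Psi\,\partial_i\Psi^\top .
$$

Their prior means $K=\mathbb E\hat K$ and $\Theta=\mathbb E\hat\Theta$ are the finite-width NNGP kernel and hidden-layer NTK. Relative to the prior, the posterior $\Pi$ and its $w$-marginal $\pi$ have densities proportional to $\mathrm e^{-V}$ and $\mathrm e^{-U}$, where

$$
V(\theta)=\frac{\|y-\Psi v\|^2}{2\sigma^2},\qquad U(w)=\tfrac12y^\top\hat K_\sigma^{-1}y+\tfrac12\log\det\hat K_\sigma . \tag{1}
$$

Given $w$, the readout has a Gaussian posterior $\mathcal N(\mu,\Sigma)$. Repriorisation replaces $v$ by $\Sigma^{-1/2}(v-\mu)$, which turns $\Pi$ into $\pi\otimes\mathcal N(0,I)$.

**Conventions.** The letter $C$ denotes constants depending only on $L$, and $c$ denotes absolute constants. Both may change between occurrences. Throughout, $p$ is any number with $p\ge2+\log(mn)$. Failure probabilities will be of order $\mathrm e^{-p}$ and losses of order $p^C$, so one may think of $p$ as a large multiple of $\log(mn)$. For a random tensor, $\|\cdot\|_{L^r}$ is the $L^r$ norm of its Frobenius norm.

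## 2 Repriorisation flattens the posterior

### 2.1 Linear models

Consider first $y=\Psi v+Jw+\sigma\varepsilon$ with fixed matrices $\Psi$ and $J$. Then

$$
\nabla^2V=\sigma^{-2}J^\top J,\qquad\nabla^2U=J^\top(\sigma^2I+\Psi\Psi^\top)^{-1}J .
$$

A stiff direction of $w$ is softened when the readout can undo its effect on the outputs. If $n\gg m$ and $J$ is unrelated to $\Psi$, the readout can undo almost nothing. In a network, however, $J$ is built from the derivatives of $\Psi$, and this forces their leading directions to align.

### 2.2 The NNGP kernel dominates the NTK

The alignment takes the following form. All proofs are in Appendix A.

**Proposition 2.1.** *There are a number $q\in[1,p^C]$ and a positive semidefinite matrix $E_*$ with $\operatorname{tr}E_*\le n/m$ such that $\Theta\preceq qK+E_*$.*

The reason is that an expansion of $\Psi$ in Hermite polynomials of the *weights* gives $K=\sum_kK_k$ and $\Theta=\sum_kkK_k$, with the same matrices $K_k\succeq0$. Smoothness makes the high degrees negligible.

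### 2.3 Curvature under the posterior

Let $d(\eta)=\operatorname{tr}[K(K+\eta I)^{-1}]$ be the effective dimension of $K$. We define the *gain*

$$
N_*:=\max\{N\in(0,s]\ :\ N\,(1+d(n/N))\le m\}. \tag{2}
$$

Since $\operatorname{tr}K\le Cn$ (Appendix A.1), we have $d(n/N)\le CN$. Hence, for all inputs,

$$
\min(s,\sqrt m/C)\ \le\ N_*\ \le\ \min(s,m).
$$

If the eigenvalues satisfy $\lambda_j(K)\lesssim nj^{-\alpha}$ with $\alpha>1$, then $N_*\gtrsim\min(s,m^{\alpha/(\alpha+1)})$. Exponential decay gives $N_*\gtrsim\min(s,m/\log m)$.

**Theorem 2.2.** *Draw $y$ from the model and then $w$ from $\pi$. For all $n$, $m$ and $\sigma$,*

$$
\|\nabla^2U(w)\|_{L^p}\ \le\ p^C\,\frac{s}{N_*} .
$$

For comparison, averaging $\nabla^2V$ over the noise leaves $\sigma^{-2}J^\top J$, with $J$ the Jacobian of the outputs. Jensen's inequality then gives $\mathbb E\|\nabla^2V\|_{\rm op}\ge\|\Theta\|_{\rm op}/\sigma^2$, which is typically of order $s$.

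The proof uses that $(\theta,y)$ has the same law as $(\theta^*,y)$ when $\theta$ is a posterior sample. This is the Nishimori identity (see Zdeborová and Krzakala, 2016). It implies that $\hat K$ and $\hat\Theta$ lie within about $n/\sqrt m$ of their means in Frobenius norm, however strongly the labels constrain the weights. An error of this size is much too large to make the posterior Gaussian. It is nevertheless $\sqrt m$ times smaller than the leading kernel eigenvalues, and this is what the curvature bound needs.

The exponent cannot be improved for general inputs.

**Proposition 2.3.** *Take a linear network with one hidden layer of width $m\ge2$ and no biases. Let the inputs be the standard basis vectors of $\mathbb R^{2m}$, each repeated $k$ times, and let $\sigma^2\le k$. Then $\mathbb E\|\nabla^2U\|_F\ge s/(8\sqrt m)$.*

## 3 Faster sampling beyond the NNGP regime

### 3.1 The two samplers

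Both samplers use the prior-preserving Langevin proposal (pCNL; Cotter et al., 2013). With step size $h$ and gradient $b$, it is

$$
w'=\mathrm e^{-h}w-(1-\mathrm e^{-h})\,b+\sqrt{1-\mathrm e^{-2h}}\,\xi,\qquad\xi\sim\mathcal N(0,I). \tag{3}
$$

The **repriorised sampler** $Q$ uses (3) with $h=\tau$ and $b=\nabla U(w)$, and applies the Metropolis–Hastings rule for $\pi$. It then redraws the whitened readout, which amounts to drawing $v\sim\mathcal N(\mu,\Sigma)$.

A **standard sampler** $P$ uses (3) with $h=t$ and $b=\nabla V(\theta)$. It proposes $v'$ by any rule that is independent of $\xi$ given $\theta$, and applies the Metropolis–Hastings rule for $\Pi$. This step may be both preceded and followed by an exact draw of $v$ given $w$.

Both chains are reversible for $\Pi$. Acceptance rates always refer to stationarity. If the network has a hidden-to-hidden layer, computing $\nabla V$ costs order $nm^2$. The extra work for $Q$ is $O(nm^2)$, using the cheaper of the feature-space and data-space formulas of Hron et al. (2022). The two steps then cost the same up to a constant.

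For a stationary chain $(\theta_k)$ with kernel $P$, let

$$
\mathrm{Err}_P(g,T)=\mathrm{Var}\Big(\frac1T\sum_{k=1}^Tg(\theta_k)\Big),\qquad
\mathcal E_P(g)=\tfrac12\,\mathbb E\big(g(\theta_2)-g(\theta_1)\big)^2 .
$$

The ESS of a run of length $T$ is $\mathrm{ESS}_P(g,T)=\mathrm{Var}_\Pi(g)/\mathrm{Err}_P(g,T)$.

### 3.2 From curvature to sampling speed

A speed-up requires some stiffness to remove, so we assume

$$
\|\Theta\|_{\rm op}\ge n/L . \tag{4}
$$

For the fully-connected GELU networks of Hron et al., this holds on *all* bounded inputs, with $L$ large enough. Indeed, $\psi'(z)+\psi'(-z)=1$ and the preactivations are symmetric under the prior, so $\mathbb E\psi'=1/2$. The biases of the last hidden layer, with scale $\sigma_b>0$, then give $\mathbf 1^\top\Theta\mathbf 1\ge\sigma_b^2n^2/4$.

Under (4), no treatment of the readout proposal lets a standard sampler take long steps.

**Proposition 3.1.** *Assume (4). There is $C$ such that, if $\min(m,s)\ge p^C$, the following holds with probability at least $1-\mathrm e^{-p}$ over $y$. Every standard sampler with acceptance rate at least $1/p$ has $t\le p^C/s$.*

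Longer steps do not by themselves imply a higher ESS. The two chains follow different drifts, and observables may be discontinuous. The next result closes this gap. Its proof uses nothing about networks.

**Proposition 3.2.** *Fix any labels and a standard sampler $P$ with step size $t$. Suppose that $G,H,p',\tau>0$ and an integer $N$ satisfy*

$$
\|\nabla V\|_{L^p(\Pi)}\le G,\qquad p'\ge4p+30tG^2,\qquad\|\nabla^2U\|_{L^{p'}(\pi)}\le H,
$$

$$
\tau\le\min\Big\{\frac12,\frac1{100p'H}\Big\},\qquad1\le N\le\frac{\tau}{60\,t\,(1+tG^2)} .
$$

*Then $Q$ with step size $\tau$ has acceptance rate at least $98\%$. Moreover, for every measurable $g$ with $|g|\le1$, there is a smooth function $\tilde g$ of $w$ alone such that*

$$
\|g-\tilde g\|^2_{L^2(\Pi)}+\tau\|\nabla\tilde g\|^2_{L^2(\pi)}+N\,\mathcal E_P(\tilde g)\ \le\ c\,\big(\mathcal E_Q(g)+N\mathrm e^{-p}\big). \tag{5}
$$

In words, any function that is slow for $Q$ is close to one that is $N$ times slower for $P$.

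### 3.3 The speed-up

**Theorem 3.3.** *Assume (4). There is $C$ such that, whenever $N:=\lfloor N_*/p^C\rfloor\ge1$, one can choose $\tau$ without seeing the labels so that the following holds with probability at least $1-3\mathrm e^{-p}$ over $y$.*

*The repriorised sampler $Q$ has acceptance rate at least $98\%$. For every standard sampler $P$ with acceptance rate at least $1/p$, every measurable $g$ with values in $[0,1]$, and every integer $T\ge1$,*

$$
\mathrm{Err}_Q(g,T)\ \le\ c\,\Big[\mathrm{Err}_P(g,NT)+\frac{\mathrm{Var}_\Pi(g)}T+NT\mathrm e^{-p}\Big]. \tag{6}
$$

Both $P$ and $g$ may be chosen after seeing the labels. For runs of polynomial length, the last term can be made smaller than any given inverse power of $mn$ by taking $p$ to be a large multiple of $\log(mn)$. Up to that term, (6) reads

$$
\mathrm{ESS}_Q(g,T)\ \gtrsim\ \min\{\mathrm{ESS}_P(g,NT),\ T\}.
$$

The same argument gives an absolute bound whenever the posterior has no bottleneck.

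**Corollary 3.4.** *On the event of Theorem 3.3, suppose that $\Pi$ (or just $\pi$) satisfies a Poincaré inequality with constant $C_{\rm P}$. Then*

$$
\mathrm{Err}_Q(g,T)\le c\,\Big[\Big(1+p^C\,C_{\rm P}\frac{s}{N_*}\Big)\frac{\mathrm{Var}_\Pi(g)}T+NT\mathrm e^{-p}\Big].
$$

For a given $C_{\rm P}$, the number of steps per effective sample is thus at most of order $1+C_{\rm P}(1+n/(\sigma^2\sqrt m))$, up to logarithms. This bound falls as the network widens.

### 3.4 Relation to the reported experiments

A leapfrog step of length $\epsilon$ corresponds to Langevin time about $\epsilon^2/2$. A gain $N_*$ therefore suggests leapfrog steps that are $\sqrt{N_*}$ times longer. For very wide networks this is $\sqrt n/\sigma$, the factor Hron et al. derived for linear models. For large datasets it lies between $m^{1/4}$ and $m^{1/2}$, whatever the value of $n$. At $m=1024$ the range is about 6 to 32. Their fully-connected network gained about 10 at each of $n=1024$, $10240$ and $40960$.

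This is only a consistency check. It ignores our constants and logarithms, which we have not optimised, and those experiments used real labels and an underdamped sampler. The same authors saw no gain for a ResNet-20 at $n=10240$, and our bounds are not informative at that depth and width.

## 4 Other related work

Pezzetti et al. (2025) apply prior-preserving proposals to the repriorised posterior, and also consider sampling the hidden marginal and redrawing the readout. Their guarantees concern acceptance rates at fixed $n$. Tiwary et al. (2026) bound the curvature of the hidden marginal from below, to obtain functional inequalities in very wide classifiers. McDonald and Barron (2024) obtain polynomial-time sampling for shallow $\ell_1$-constrained networks whose parameter count is quadratic in the tempered sample size. We know of no earlier proof of a speed-up from repriorisation when $n$ exceeds the width.

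It is classical that integrating out variables can help MCMC (Liu, 1994). Chowdhary et al. (2026) show that marginalisation does not worsen the constants entering standard mixing bounds. Their comparison does not give a gain that grows with width, and Section 2.1 shows that any such gain must come from the structure of the model.

In optimisation, eliminating the readout is known as variable projection (Golub and Pereyra, 1973; Galashov et al., 2025). The closest precedent for Theorem 2.2 is Karakida et al. (2019), who find that subtracting the mean in the last layer reduces the top Fisher eigenvalue of wide random networks. That operation removes one fixed output direction. Avidan et al. (2023) connect the NTK and NNGP kernels through Ornstein–Uhlenbeck dynamics, whose eigenfunctions are the Hermite polynomials of Section 2.2. Derivative bounds related to Lemma A.1 appear in Liu et al. (2020), and effective dimensions are standard for random features (Bach, 2017).

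Proposition 3.2 builds on several known ideas. Comparing a Langevin proposal with the reversible diffusion through Girsanov's theorem follows Chewi et al. (2021). The forward–backward martingale decomposition is due to Lyons and Zheng (1988). Comparison of chains through Dirichlet forms appears in Caracciolo et al. (1990), and with sup-norm remainders in Andrieu et al. (2022). Smoothing is used to transfer Poincaré inequalities from diffusions to chains in arXiv:2612.42881.

## 5 Conclusion

Repriorisation helps for a reason that does not depend on the Gaussian limit. The readout of a wide network can imitate the largest effects of every hidden layer, so integrating it out flattens the posterior of all of them. The resulting ESS gain is polynomial in the width, even when observations outnumber parameters.

The guarantee is relative, and does not say that either sampler mixes quickly or forgets a cold start. Its main restriction is that the labels come from the model. Misspecified labels, ReLU activations and underdamped samplers remain open. So does the exact exponent of the ESS gain, since Proposition 2.3 establishes sharpness only for the curvature.

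## A Proofs

Unless the labels are explicitly fixed, probabilities refer to the joint law in which $y$ is drawn from the model and $\theta$ from the posterior. By Bayes' rule, under this law $\theta\sim\mathcal N(0,I)$ and $y=\Psi v+\sigma\varepsilon$, with $\varepsilon$ standard Gaussian and independent of $\theta$.

We write $X\prec x$ if $\|X\|_{L^r}\le r^Cx$ for all $r\ge p$. By Hölder's inequality, such bounds can be multiplied. We use three standard Gaussian facts, for $r\ge2$ and locally Lipschitz functions with polynomially bounded gradients.

* **(G1)** If $F$ is a function of a standard Gaussian with values in a Euclidean space, then $\|F-\mathbb EF\|_{L^r}\le2\sqrt r\,\|\nabla F\|_{L^r}$ (Pisier, 1986).
* **(G2)** If such an $F$ is a polynomial of degree at most two, then $\|F\|_{L^r}\le r\|F\|_{L^2}$ (hypercontractivity).
* **(G3)** Under $\mathcal N(w_0,\beta^2I)$, a bounded scalar function $F$ and a vector field $Z$ satisfy $|\mathbb E\langle\nabla F,Z\rangle|\le\sup|F|\,(\beta^{-2}\mathbb E\|Z\|^2+\mathbb E\|\nabla Z\|_F^2)^{1/2}$. This is integration by parts combined with the $L^2$ bound on the divergence (Nualart, 2006, Section 1.3).

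### A.1 Derivatives of the embedding

Let $R(w)$ be $2$ plus the maximum of all the numbers $\|W\tilde x\|/\sqrt m$ arising in (O1), over all $n$ inputs, and all the numbers $\|W\|_{\rm op}/\sqrt m$ arising in (O2). The function $R$ is $L$-Lipschitz. It involves at most $Ln$ terms, each with $L^r$ norm at most $C\sqrt r$. Hence $\|R\|_{L^r}\le C\sqrt r$ for $r\ge p$, and $R\prec1$.

**Lemma A.1.** *For all $w$, all $a$, all $k\ge1$, and all unit vectors $e$ and $u$,*

$$
\|\Psi_a\|\le R^C,\qquad
\|\nabla^k\langle e,\Psi_a\rangle\|_F\le\frac{(kR)^{Ck}}{\sqrt m},\qquad
\|\partial_u\nabla\Psi_a\|_F\le\frac{R^C}{\sqrt m}. \tag{7}
$$

*In particular, $\|\partial_u\Psi_a\|\le R^C/\sqrt m$ and $\|\nabla^k\Psi_a\|_F\le(kR)^{Ck}$.*

*Proof.* For each vector $z$ computed by the network, put

$$
|z|_0=\frac{\|z\|}{\sqrt m},\qquad|z|_k=\sup_{\|e\|=1}\|\nabla^k\langle e,z\rangle\|_F\quad(k\ge1),\qquad|z|_*=\sup_{\|u\|=1}\|\partial_u\nabla z\|_F .
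$$

Then $\|\nabla^kz\|_F\le\sqrt{Lm}\,|z|_k$ for all $k\ge0$. We show by induction over the operations that $|z|_0,|z|_*\le R^C$ and $|z|_k\le(kR)^{Ck}$. Since $R\ge2$, constant factors can be absorbed into $C$. The cases (O1) and (O3) are immediate.

For (O2), we have $|z|_0\le R|z'|_0$. Because $W$ is linear in $w$, the Leibniz rule for $\nabla^k\langle W^\top e,z'\rangle$ has one term in which $W$ is not differentiated and $k$ terms in which it is differentiated once. The gradients of the coordinates of $W^\top e$ are orthonormal, so each of those $k$ terms has norm $\|\nabla^{k-1}z'\|_F$. Hence

$$
|z|_k\le R\,|z'|_k+k\sqrt L\,|z'|_{k-1}.
$$

Similarly, $\sqrt m\,\partial_u\nabla z=W\partial_u\nabla z'+(\partial_uW)\nabla z'+(\nabla W)\partial_uz'$, and $\|\partial_uW\|_F\le1$. This gives $|z|_*\le R|z'|_*+(1+\sqrt L)|z'|_1$.

For (O4), we have $|z|_0\le C(1+|z'|_0)$. The identity $\partial_u\nabla z_j=\psi'\,\partial_u\nabla z_j'+\psi''\,\partial_uz_j'\,\nabla z_j'$ gives $|z|_*\le C(|z'|_*+|z'|_1^2)$. By Faà di Bruno's formula, $\nabla^k\langle e,z\rangle$ is a sum over at most $k^k$ set partitions. A partition with block sizes $k_1,\dots,k_l$ contributes, up to a permutation of indices,

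$$
\sum_je_j\,\psi^{(l)}(z_j')\ \nabla^{k_1}z_j'\otimes\dots\otimes\nabla^{k_l}z_j' .
$$

This is the image of the diagonal tensor with entries $e_j\psi^{(l)}(z'_j)$ under a tensor product of linear maps with norms $|z'|_{k_1},\dots,|z'|_{k_l}$. Its norm is therefore at most $(Lk)^{Lk}\prod_i|z'|_{k_i}\le(Lk)^{Lk}(kR)^{Ck}$. This completes the induction, and dividing the last vector by $\sqrt m$ gives (7). ∎

Applying the lemma to one input at a time, for which $R$ has bounded moments, also gives $\operatorname{tr}K\le Cn$.

### A.2 Proposition 2.1

Expand $\Psi=\sum_\alpha c_\alpha H_\alpha(w)$ in orthonormal Hermite polynomials with matrix coefficients $c_\alpha$, and put $K_k=\sum_{|\alpha|=k}c_\alpha c_\alpha^\top\succeq0$. Since $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}$,

$$
K=\sum_kK_k,\qquad\Theta=\sum_kkK_k,\qquad
\sum_a\mathbb E\|\nabla^r\Psi_a\|_F^2=\sum_kk(k-1)\cdots(k-r+1)\operatorname{tr}K_k .
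$$

Take $r=\lceil p\rceil+1$. By Lemma A.1 and the moment bound for $R$, the last sum is at most $n\,p^{C'(r-1)}$ for some $C'$ depending only on $L$. Let $q=\max(2r,\,2\mathrm e\,p^{C'})$ and $E_*=\sum_{k>q}kK_k$. Then $\Theta\preceq qK+E_*$. For $k>q$ we have $(k-1)\cdots(k-r+1)\ge(q/2)^{r-1}$. Therefore $\operatorname{tr}E_*\le n\mathrm e^{-(r-1)}\le n/m$. ∎

### A.3 Theorem 2.2

Let $N_0=N_*/p^{C_1}$, with $C_1\ge0$ chosen in Step 2. Put

$$
\eta=n/N_0,\qquad\bar d=1+d(\eta),\qquad\epsilon^2=N_0\bar d/m,\qquad\Gamma=(K+\eta I)^{-1/2}.
$$

By (2), we have $\eta\ge\sigma^2$ and $N_0/m\le\epsilon^2\le p^{-C_1}$.

**Step 1: kernel fluctuations at resolution $\eta$.** No constant in this step depends on $C_1$. Let

$$
D_0=\operatorname{tr}(\Gamma\hat K\Gamma)=\|\Gamma\Psi\|_F^2,\qquad D_1=\operatorname{tr}(\Gamma\hat\Theta\Gamma)=\sum_i\|\Gamma\partial_i\Psi\|_F^2 .
$$

Then $\mathbb ED_0\le\bar d$, and Proposition 2.1 gives $\mathbb ED_1\le q\,d(\eta)+N_0/m\le q\bar d$. By (7) and $\|\Gamma\|_{\rm op}^2\le1/\eta$, the gradients of $\sqrt{D_0}$ and $\sqrt{D_1}$ have norm at most $R^C\sqrt{n/(\eta m)}\le R^C$. Thus (G1) yields $D_0,D_1\prec\bar d$.

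Next let $\Delta_0=\Gamma(\hat K-K)\Gamma$ and $\Delta_1=\Gamma(\hat\Theta-\Theta)\Gamma$. Use the product rule, bound the factor $\Gamma$ next to the newly differentiated term by $\eta^{-1/2}$, and apply (7):

$$
\sum_k\|\partial_k\Delta_0\|_F^2\le\frac4\eta\sum_{a,b,k}\langle\partial_k\Psi_a,(\Gamma\Psi)_b\rangle^2\le R^C\frac{N_0}mD_0,
$$

$$
\sum_k\|\partial_k\Delta_1\|_F^2\le\frac4\eta\sum_{a,b,k}\langle\partial_k\nabla\Psi_a,\nabla(\Gamma\Psi)_b\rangle_F^2\le R^C\frac{N_0}mD_1 .
$$

Both matrices have mean zero, so (G1) gives $\Delta_0,\Delta_1\prec\epsilon$.

**Step 2: changing the whitening.** Let $\kappa(w)$ be the smallest number with $K+\eta I\preceq\kappa\hat K_\sigma$. If $\|\Delta_0\|_F\le\frac12$, then

$$
K+\eta I\preceq2(\hat K+\eta I)\preceq2(\eta/\sigma^2)\hat K_\sigma ,
$$

so $\kappa\le2s/N_0$. In all cases $\kappa\le(Cn+\eta)/\sigma^2\le Cms/N_0$. Apply Markov's inequality with exponent $4p^2$, and choose $C_1$ so large that $\mathbb P(\|\Delta_0\|_F>\frac12)\le\mathrm e^{-4p^2}$. Since $m\mathrm e^{-p}\le1$,

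$$
\|\kappa\|_{L^{4p}}\le Cs/N_0 . \tag{8}
$$

**Step 3: averaging over the labels.** Given $w$, the vector $\xi=\hat K_\sigma^{-1/2}y$ is standard Gaussian. Put $A_i=\hat K_\sigma^{-1/2}(\partial_i\hat K)\hat K_\sigma^{-1/2}$, and define $A_{ij}$ in the same way from $\partial_{ij}\hat K$. Differentiating (1) twice gives

$$
\partial_{ij}U=\xi^\top A_iA_j\xi-\tfrac12\operatorname{tr}(A_iA_j)-\tfrac12\big(\xi^\top A_{ij}\xi-\operatorname{tr}A_{ij}\big).
$$

Define the positive semidefinite matrices $\mathcal I=[\operatorname{tr}(A_iA_j)]_{ij}$ and $S=\sum_iA_i^2$. Any square matrix $A$ satisfies $\mathrm{Var}(\xi^\top A\xi)\le2\|A\|_F^2$, and $\sum_{ij}\|A_iA_j\|_F^2=\|S\|_F^2$. Therefore

$$
\mathbb E\big[\|\nabla^2U\|_F^2\,\big|\,w\big]^{1/2}\le2\|\mathcal I\|_F+2\|S\|_F+\Big(\sum_{ij}\|A_{ij}\|_F^2\Big)^{1/2}. \tag{9}
$$

**Step 4: the first and third terms.** Let $\Phi$, $\Phi_i$ and $\Phi_{ij}$ denote $\Psi$, $\partial_i\Psi$ and $\partial_{ij}\Psi$ multiplied on the left by $\hat K_\sigma^{-1/2}$. Then $\|\Phi\|_{\rm op}\le1$, and

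$$
A_i=\Phi_i\Phi^\top+\Phi\Phi_i^\top,\qquad A_{ij}=\Phi_{ij}\Phi^\top+\Phi\Phi_{ij}^\top+\Phi_i\Phi_j^\top+\Phi_j\Phi_i^\top .
$$

Put $T_1=\sum_i\Phi_i^\top\Phi_i$ and $T_2=\sum_{ij}\Phi_{ij}^\top\Phi_{ij}$. By (7) and $\hat K_\sigma^{-1}\preceq\sigma^{-2}I$, there is $\omega=R^Cs/m$ such that

$$
T_1\preceq\omega I,\qquad T_2\preceq\omega I,\qquad\Big\|\sum_iu_i\Phi_i\Big\|_F^2\le\omega\ \text{ for all unit }u .
$$

From $\hat K_\sigma^{-1}\preceq\kappa\Gamma^2$ we get $\|\Phi\|_F^2\le\kappa D_0$ and $\operatorname{tr}T_1\le\kappa D_1$. Set $\zeta^2=\omega\kappa(D_0+D_1)$.

A positive semidefinite matrix $A$ satisfies $\|A\|_F^2\le\|A\|_{\rm op}\operatorname{tr}A$. This gives $\|T_1\|_F\le\zeta$. It also gives $\|\mathcal I\|_F\le4\zeta$, because $\|\mathcal I\|_{\rm op}\le4\omega$ and $\operatorname{tr}\mathcal I\le4\operatorname{tr}T_1$. Finally,

$$
\Big(\sum_{ij}\|A_{ij}\|_F^2\Big)^{1/2}\le2\big[\operatorname{tr}(\Phi T_2\Phi^\top)\big]^{1/2}+2\|T_1\|_F\le4\zeta .
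$$

**Step 5: the main term.** We have $\operatorname{tr}S\le4\operatorname{tr}(\Phi T_1\Phi^\top)\le4\zeta^2$. The inequality $(X+X^\top)^2\preceq2XX^\top+2X^\top X$, with $X=\Phi_i\Phi^\top$, gives

$$
S\preceq2\hat K_\sigma^{-1/2}\hat\Theta\hat K_\sigma^{-1/2}+2\Phi T_1\Phi^\top .
$$

By Proposition 2.1,

$$
\hat\Theta\preceq q\hat K+\Gamma^{-1}\big(\Delta_1-q\Delta_0+\Gamma E_*\Gamma\big)\Gamma^{-1},
$$

where $\|\Gamma E_*\Gamma\|_F\le N_0/m\le1$. Since $\|\hat K_\sigma^{-1/2}\Gamma^{-1}\|_{\rm op}^2=\kappa$, it follows that $S\preceq2qI+E$ for a symmetric matrix $E$ with

$$
\|E\|_F\le2\kappa\big(1+\|\Delta_1\|_F+q\|\Delta_0\|_F\big)+2\zeta .
$$

Taking the trace against $S\succeq0$ gives $\|S\|_F^2\le8q\zeta^2+\|S\|_F\|E\|_F$. Hence $\|S\|_F\le\sqrt{8q}\,\zeta+\|E\|_F$.

**Step 6: conclusion.** By Step 1, (8) and Hölder's inequality,

$$
\|\zeta^2\|_{L^p}\le p^C\,\frac sm\,\frac s{N_0}\,\bar d=p^C\epsilon^2\Big(\frac s{N_0}\Big)^2 .
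$$

The right side of (9) therefore has $L^p$ norm at most $p^Cs/N_0$. Given $w$, the Hessian is a quadratic polynomial in $\xi$, so (G2) costs one more factor of $p$. Substituting $N_0=N_*/p^{C_1}$ finishes the proof. ∎

### A.4 Proposition 2.3

Averaging the labels of repeated inputs replaces $\sigma^2$ by $\sigma^2/k$, leaves $s$ unchanged, and shifts $U$ by a constant. We may thus assume $k=1$, $n=2m$ and $\sigma\le1$. Now $\Psi=W^\top/\sqrt m$. With $\Xi=\sigma^2I+\Psi^\top\Psi$ and $\mu=\Xi^{-1}\Psi^\top y$,

$$
U=\text{const}+\tfrac12\log\det\Xi-\tfrac1{2\sigma^2}\,y^\top\Psi\,\Xi^{-1}\Psi^\top y .
$$

Let $e=\mu/\|\mu\|$, and let $u\in\mathbb R^{2m}$ be a unit vector orthogonal to $y$ and to the columns of $\Psi$. Replacing $W$ by $W+h\,eu^\top$ leaves $\Psi^\top y$ unchanged and adds $h^2ee^\top/m$ to $\Xi$. The second derivative of $U$ in this unit direction is therefore

$$
\frac1m\Big(e^\top\Xi^{-1}e+\frac{\|\mu\|^2}{\sigma^2}\Big).
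$$

There are $m-1$ orthonormal choices of $u$, so $\|\nabla^2U\|_F\ge\sqrt{m-1}\,\|\mu\|^2/(m\sigma^2)$. By Cauchy–Schwarz and the Wishart moments $\mathbb E\operatorname{tr}\hat K=2m$ and $\mathbb E\operatorname{tr}\hat K^2=6m+2$,

$$
\mathbb E\|\mu\|^2=\mathbb E\operatorname{tr}(\hat K\hat K_\sigma^{-1})\ge\frac{(\mathbb E\operatorname{tr}\hat K)^2}{\mathbb E\operatorname{tr}(\hat K+\hat K^2)}=\frac{4m^2}{8m+2}\ge\frac{2m}5 .
$$

As $s=2m/\sigma^2$, we obtain $\mathbb E\|\nabla^2U\|_F\ge s\sqrt{m-1}/(5m)\ge s/(8\sqrt m)$. ∎

### A.5 Proposition 3.1

The posterior lies in a thin shell, and we show that a long Gaussian step is unlikely to land in it.

Let $u$ be a unit top eigenvector of $\Theta$. Put $\bar\Psi=\sum_au_a\Psi_a/\sqrt n$, $F(\theta)=\langle v,\bar\Psi\rangle$ and $F_y=\langle u,y\rangle/\sqrt n$. Because $\sum_a|u_a|\le\sqrt n$, the vector $\bar\Psi$ satisfies (7). Under the joint law, $F-F_y\sim\mathcal N(0,1/s)$.

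The variable $\|\nabla\bar\Psi\|_F^2$ has mean $\|\Theta\|_{\rm op}/n\ge1/L$, and its gradient is $\prec m^{-1/2}$ by (7). Given $w$, the quadratic form $\|\nabla F\|^2$ in $v$ has mean $\|\nabla\bar\Psi\|_F^2$ and standard deviation at most $\sqrt2\,\|\nabla\bar\Psi\|_{\rm op}\|\nabla\bar\Psi\|_F\prec m^{-1/2}$. By (G1) and (G2),

$$
\|\nabla F\|^2-\|\Theta\|_{\rm op}/n\ \prec\ m^{-1/2}.
$$

Hence, for some $\Lambda=p^C$ and for $m$ above a large enough power of $p$, the set

$$
\mathcal A=\Big\{\theta:\ R\le\Lambda,\ \ \|v\|\le\Lambda\sqrt m,\ \ \|\nabla F\|^2\ge\frac1{2L},\ \ |F-F_y|<\frac\Lambda{\sqrt s}\Big\}
$$

has joint probability at least $1-\mathrm e^{-2p}$. By Markov's inequality, $\Pi(\mathcal A^c)\le\mathrm e^{-p}$ with probability at least $1-\mathrm e^{-p}$ over $y$. Fix such labels, and any standard sampler.

The measure of accepted pairs $(\theta,\theta')$ is symmetric, and its first marginal is at most $\Pi$. So the acceptance rate is at most $\mathrm e^{-p}+\mathbb P(\theta'\in\mathcal A)$, where $\theta'$ is the proposal.

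Condition on $\theta$ and $v'$, where we may assume $\|v'\|\le\Lambda\sqrt m$. Then $w'$ is Gaussian with covariance $\beta^2I$, where $\beta^2=1-\mathrm e^{-2t}\le1$. Let $\chi$ be the piecewise linear cutoff equal to one on $(-\infty,\Lambda]$ and zero on $[\Lambda+1,\infty)$, and put $Z(w')=\chi(R(w'))\,\nabla F(w',v')$. By (7), both $\|Z\|$ and $\|\nabla Z\|_F$ are at most $p^C$ almost everywhere.

Let $\bar F$ be $F-F_y$ clipped to $[-\Lambda/\sqrt s,\Lambda/\sqrt s]$. Then $\langle\nabla\bar F,Z\rangle$ is non-negative, and is at least $1/(2L)$ on $\mathcal A$. By (G3),

$$
\mathbb P(\theta'\in\mathcal A\mid\theta,v')\le2L\,\mathbb E\big[\langle\nabla\bar F,Z\rangle\mid\theta,v'\big]\le\frac{p^C}{\beta\sqrt s}.
$$

Since $1/p-\mathrm e^{-p}\ge1/(2p)$, an acceptance rate of at least $1/p$ forces $\beta^2\le p^C/s$. When $s$ exceeds a large enough power of $p$, this is at most $\frac12$, and then $t\le\beta^2$. ∎

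### A.6 Proposition 3.2

The labels are now fixed. Put $\delta=\mathrm e^{-p'}$, and note that $p'\ge8$ and $t\le\tau$.

**Step 1: the stationary diffusion.** Draw $\theta=(w,v)\sim\Pi$ and an independent Brownian motion $B$, and let

$$
\mathrm dX_h=-(X_h+\nabla U(X_h))\,\mathrm dh+\sqrt2\,\mathrm dB_h,\qquad X_0=w .
$$

Its symmetrising measure $\pi$ is finite, so it does not explode (Grigor'yan, 2009, Chapter 11), and it is stationary and reversible.

Let $F$ be smooth with values in a Euclidean space. Apply Itô's formula to the path on $[0,h]$ and to its time reversal, and subtract. The drift terms cancel, leaving $F(X_h)-F(X_0)=\frac12(M-M')$, where $M=\sqrt2\int_0^h\nabla F(X)\,\mathrm dB$ and $M'$ has the same law (Lyons and Zheng, 1988). The moment inequality $\|\int_0^h\Upsilon\,\mathrm dB\|_{L^r}^2\le(r-1)\int_0^h\|\Upsilon\|_{L^r}^2$ for stochastic integrals (Zakai, 1967) gives, for $r\ge2$,

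$$
\|F(X_h)-F(X_0)\|_{L^r}\le\sqrt{2(r-1)h}\ \|\nabla F\|_{L^r(\pi)} . \tag{10}
$$

Let $I_h=\int_0^h\|\nabla U(X_{h'})-\nabla U(w)\|^2\,\mathrm dh'$ and $\iota=1/(1000p')$. By (10), $\|I_\tau\|_{L^{p'/2}}\le p'\tau^2H^2\le\iota/10$. Markov's inequality yields $\mathbb P(I_\tau\ge\iota)\le\delta$.

**Step 2: comparison with a proposal.** For a vector $b$ depending on $\theta$, let

$$
\mathrm dY_h=-(Y_h+b)\,\mathrm dh+\sqrt2\,\mathrm dB_h,\qquad Y_0=w .
$$

Then $Y_h$ is the proposal (3). Let $X^\circ$ follow $X$ until $I$ reaches $\iota$, and use $b$ in place of $\nabla U$ afterwards. It agrees with $X$ on $[0,\tau]$ except with probability $\delta$.

Condition on $\theta$. By Girsanov's theorem, the laws of $X^\circ$ and $Y$ on $[0,h]$ are equivalent. Call them $\mathbb P_1$ and $\mathbb P_2$, in either order. Under $\mathbb P_1$ we have $\log(\mathrm d\mathbb P_1/\mathrm d\mathbb P_2)=M+\frac12\langle M\rangle$ for a continuous martingale $M$ with

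$$
\langle M\rangle\le\ell:=h\|\nabla U(w)-b\|^2+\iota .
$$

By Cauchy–Schwarz, every path event $A$ satisfies

$$
\mathbb P_1(A)\le\mathrm e^{\ell/2}\,\mathbb P_2(A)^{1/2}. \tag{11}
$$

If $b=\nabla U(w)$, then $\ell=\iota$ and $\mathbb P_1(M>\frac12)\le\mathrm e^{-1/(8\iota)}\le\delta$. Together with Pinsker's inequality, this gives

$$
\mathbb P_1(A)\le\mathrm e\,\mathbb P_2(A)+\delta,\qquad\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\sqrt\iota/2 . \tag{12}
$$

**Step 3: acceptance of the repriorised sampler.** Take $b=\nabla U(w)$ and $h=\tau$. Let $\rho$ be the law of $(w,Y_\tau)$, let $\rho^\top$ be its transpose, and let $\nu$ be the law of $(X_0,X_\tau)$, which is symmetric. The acceptance rate of $Q$ is

$$
1-\mathrm{TV}(\rho,\rho^\top)\ge1-2\,\mathrm{TV}(\rho,\nu)\ge1-\sqrt\iota-2\delta\ge0.98 .
$$

Using (12) in both directions, every set $A$ satisfies

$$
\rho(A)\le\mathrm e\,\nu(A)+4\delta\le\mathrm e^2\rho^\top(A)+10\delta .
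$$

Let $A$ be the set where the Metropolis ratio $\mathrm d\rho^\top/\mathrm d\rho$ is below $1/(2\mathrm e^2)$. Then $\mathrm e^2\rho^\top(A)\le\rho(A)/2$, so $\rho(A)\le20\delta$.

Put $\bar g(w)=\mathbb E_\Pi[g\mid w]$, and let $\alpha$ be the acceptance probability. Since $Q$ redraws $v$,

$$
\mathcal E_Q(g)=\|g-\bar g\|_{L^2(\Pi)}^2+\tfrac12\int(\bar g(w')-\bar g(w))^2\,\alpha\,\mathrm d\rho .
$$

It follows that

$$
\mathcal D:=\int(\bar g(w')-\bar g(w))^2\,\mathrm d\rho\ \le\ 4\mathrm e^2\,\mathcal E_Q(g)+80\delta . \tag{13}
$$

**Step 4: smoothing.** Write $w^\star=\mathrm e^{-\tau}w-(1-\mathrm e^{-\tau})\nabla U(w)$ for the mean of the proposal of $Q$. Its coordinate variance is $1-\mathrm e^{-2\tau}\ge\tau$. Let $\tilde g(w)$ and $\vartheta(w)\le1$ be the mean and variance of $\bar g$ under this proposal. Then

$$
\|\bar g-\tilde g\|_{L^2(\pi)}^2+\mathbb E_\pi\vartheta=\mathcal D . \tag{14}
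$$

Cauchy–Schwarz and the formula for the $\chi^2$ divergence between Gaussians give, for all $w_1,w_2$,

$$
(\tilde g(w_2)-\tilde g(w_1))^2\le\big(\exp(\|w_2^\star-w_1^\star\|^2/\tau)-1\big)\,\vartheta(w_1). \tag{15}
$$

Letting $w_2\to w_1$ shows $\tau\|\nabla\tilde g\|^2\le(1+\tau\|\nabla^2U\|_F)^2\vartheta$. Splitting according to whether $\tau\|\nabla^2U\|_F\le1$, we get

$$
\tau\|\nabla\tilde g\|_{L^2(\pi)}^2\le4\,\mathbb E_\pi\vartheta+4(\tau H)^{p'}\le4\mathcal D+4\delta . \tag{16}
$$

**Step 5: the standard sampler.** Now take $b=\nabla V(\theta)$ and $h=t$. Rejections and updates of $v$ do not change $\tilde g$. Hence

$$
\mathcal E_P(\tilde g)\le\tfrac12\mathbb E(\tilde g(Y_t)-\tilde g(w))^2\le2t\|\nabla\tilde g\|^2_{L^2(\pi)}+\mathbb E(\tilde g(Y_t)-\tilde g(X_t))^2, \tag{17}
$$

where we used (10) with $r=2$. To bound the last term, consider four events.

1. $\|\nabla U(w)-b\|\le2\mathrm eG$. Since $\nabla U=\mathbb E_\Pi[\nabla V\mid w]$, the left side has $L^p$ norm at most $2G$. So the event fails with probability at most $\mathrm e^{-p}$.
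2. $I_t<\iota$. This fails with probability at most $\delta$.
3. $\|\nabla U(X_t)-\nabla U(w)\|\le\sqrt t/\tau$. By (10), this fails with probability at most $(\sqrt{2p'}\,\tau H)^{p'}\le\delta$.
4. $\|\nabla U(Y_t)-\nabla U(w)\|\le\sqrt t/\tau$. The same inequality for $X^\circ$ fails with probability at most $2\delta$. On the first event, $\ell\le30tG^2+1$. By (11) and Jensen's inequality, the first event holds and this one fails with probability at most $\mathrm e^{15tG^2+1/2}\sqrt{2\delta}\le\mathrm e^{-p}$.

All four hold except with probability $4\mathrm e^{-p}$. Since $X$ and $Y$ share their Brownian motion,

$$
Y_t-X_t=\int_0^t\mathrm e^{-(t-h)}\big(\nabla U(X_h)-b\big)\,\mathrm dh .
$$

The first two events thus give $\|Y_t-X_t\|\le2\mathrm eGt+\sqrt t$. With the last two,

$$
\|Y_t^\star-X_t^\star\|^2\le(2\mathrm eGt+3\sqrt t)^2\le60\,t\,(1+tG^2)\le\tau/N .
$$

Apply (15) with $w_1=X_t$, which has law $\pi$, and use $\mathrm e^{1/N}-1\le2/N$. This yields

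$$
\mathbb E(\tilde g(Y_t)-\tilde g(X_t))^2\le2\mathcal D/N+16\mathrm e^{-p}.
$$

Insert this in (17), note that $2Nt\le\tau$, and combine with (13), (14), (16) and $\|g-\bar g\|^2_{L^2(\Pi)}\le\mathcal E_Q(g)$. This proves (5). ∎

### A.7 Theorem 3.3 and Corollary 3.4

**Checking the hypotheses of Proposition 3.2.** If the exponent in the definition of $N$ is large enough, then $N\ge1$ implies the condition on $\min(m,s)$ in Proposition 3.1. So, except with probability $\mathrm e^{-p}$, every standard sampler under consideration has $t\le t_0:=p^C/s$.

Under the joint law, $\nabla V=-\sigma^{-1}\sum_a\varepsilon_a\nabla\langle v,\Psi_a\rangle$. Given $\theta$, this is Gaussian with second moment at most $sR^C\|v\|^2/m$. Hence $\nabla V\prec\sqrt s$.

By Markov's inequality, a posterior $L^r$ norm exceeds $\mathrm e$ times the joint $L^r$ norm with probability at most $\mathrm e^{-r}$ over $y$. So $\|\nabla V\|_{L^p(\Pi)}\le G:=p^C\sqrt s$, except with probability $\mathrm e^{-p}$.

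Put $p'=4p+30t_0G^2$, which is at most $p^C$. Apply Theorem 2.2 with $p'$ in place of $p$. It gives $\|\nabla^2U\|_{L^{p'}(\pi)}\le H:=p^Cs/N_*$, except with probability $\mathrm e^{-p'}$.

Choose $\tau=1/(100p'H)$. This does not depend on $y$, and is at most $\frac12$ because $H\ge1$. For every $t\le t_0$,

$$
\frac\tau{60\,t\,(1+tG^2)}\ \ge\ \frac{N_*}{p^C}\ \ge\ N,
$$

provided again that the exponent defining $N$ is large enough. Thus Proposition 3.2 applies to all these samplers at once, with probability at least $1-3\mathrm e^{-p}$.

**From (5) to mean squared errors.** Norms and inner products are now those of $L^2(\Pi)$. Centre $g$, so that $|g|\le1$ and $\|g\|^2=\mathrm{Var}_\Pi(g)$. For a reversible kernel $P$, define

$$
\mathcal R_P(T)=\big\langle g,(I+T(I-P))^{-1}g\big\rangle .
$$

Let $u=(I+T(I-Q))^{-1}g$. This is a convex combination of the functions $Q^kg$, so $|u|\le1$. Moreover,

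$$
\mathcal R:=\mathcal R_Q(T)=\langle g,u\rangle=\|u\|^2+T\,\mathcal E_Q(u).
$$

Apply (5) to $u$, and put $\gamma=NT\mathrm e^{-p}$. We obtain $\tilde u$ with

$$
T\|u-\tilde u\|^2+T\tau\|\nabla\tilde u\|^2+\|\tilde u\|^2+NT\,\mathcal E_P(\tilde u)\le c\,(\mathcal R+\gamma). \tag{18}
$$

Cauchy–Schwarz for the positive operator $I+NT(I-P)$ gives

$$
\langle g,\tilde u\rangle\le\mathcal R_P(NT)^{1/2}\big(\|\tilde u\|^2+NT\,\mathcal E_P(\tilde u)\big)^{1/2}. \tag{19}
$$

Therefore

$$
\mathcal R=\langle g,u-\tilde u\rangle+\langle g,\tilde u\rangle\le c\,\Big(\frac{\|g\|}{\sqrt T}+\mathcal R_P(NT)^{1/2}\Big)(\mathcal R+\gamma)^{1/2}.
$$

Treating the cases $\mathcal R\le\gamma$ and $\mathcal R>\gamma$ separately, we conclude that $\mathcal R\le c\,(\|g\|^2/T+\mathcal R_P(NT)+\gamma)$. Lemma A.2 below turns this into (6).

For Corollary 3.4, replace (19) by $\langle g,\tilde u\rangle\le\|g\|\sqrt{C_{\rm P}}\,\|\nabla\tilde u\|$, which holds because $g$ is centred. By (18), the same argument gives $\mathcal R\le c\,((1+C_{\rm P}/\tau)\|g\|^2/T+\gamma)$. Finally, $1/\tau\le p^Cs/N_*$. ∎

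### Auxiliary result

**Lemma A.2.** *For every reversible kernel $P$, centred $g$, and integer $T\ge1$,*

$$
\mathrm{Err}_P(g,T)\le3\,\mathcal R_P(T),\qquad\mathcal R_P(T)\le2\,\mathrm{Err}_P(g,T)+\|g\|^2/T .
$$

*Proof.* The quantities $\mathrm{Err}_P(g,T)$ and $\mathcal R_P(T)$ are the integrals, against the spectral measure of $g$ on $[-1,1]$, of

$$
k_T(\lambda)=\frac1T\Big(1+2\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)\lambda^j\Big)\qquad\text{and}\qquad\frac1{1+x},\quad\text{where }x=T(1-\lambda).
$$

For $\lambda<0$, the sum alternates with decreasing terms, so $0\le k_T\le1/T$. Also $1/(3T)\le1/(1+x)\le1/T$.

For $\lambda\ge0$, we have $k_T\le\min(1,2/x)\le3/(1+x)$. For the lower bound, keep only the terms with $j<J:=\lfloor T/2\rfloor+1$, and use $\lambda^J\le1/(1+J(1-\lambda))$. Since $T/2\le J\le T$,

$$
k_T(\lambda)\ge\frac1T\sum_{j=0}^{J-1}\lambda^j\ge\frac{J/T}{1+J(1-\lambda)}\ge\frac1{2(1+x)} .
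$$

Integrating these inequalities proves both claims. ∎
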